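# A polyhedral αBB method for representing all global minimizers with $O(\varepsilon^{-n/2}+\delta^{-(n-1)/2})$ convex subproblems

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a design problem has many globally optimal solutions, one would like to choose among all of them. An $(\varepsilon,\delta)$-minimal set serves this purpose: it consists of $\varepsilon$-minimal points and comes within distance $\delta$ of every global minimizer. The modified αBB method of Eichfelder, Gerlach and Sumi computes such a set on a box, but its worst-case number of convex subproblems is at least of order $\delta^{-n}$. Under the same assumptions, and for fixed dimension $n\ge2$, box and convexification parameter $\alpha$, we give a method which needs $O(\varepsilon^{-n/2}+\delta^{-(n-1)/2})$ subproblems. The bound involves no Lipschitz constant and no upper bound on the Hessian, and the subproblems may be solved inexactly. For cubes and scalar $\alpha$ we prove that it is worst-case optimal, up to a factor $C^n$ with an absolute constant $C$, among all deterministic or randomized methods which access the objective through convex subproblems and local evaluations. For coordinatewise parameters $\alpha_i$ the bounds match up to at most one further logarithmic factor.

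**Key Words:** Global optimization, optimal solution set, αBB method, oracle complexity, polyhedral approximation

**Mathematics subject classifications (MSC 2020):** 90C26, 90C60, 52A27

## 1 Introduction

In engineering design one often minimizes a non-convex function $f$ over a box $X^0\subset\mathbb R^n$. The minimizer need not be unique. A redundant robotic arm, for instance, can reach a position with a continuum of settings, and the choice among them is made by criteria outside the model. A solver should then describe the entire optimal solution set.

The classical αBB method [1, 2, 13] approximates one global minimizer. It uses a parameter $\alpha\ge0$ for which $f+\alpha\|\cdot\|^2$ is convex on $X^0$, and obtains lower bounds on subboxes from convex subproblems. Eichfelder, Gerlach and Sumi [11] modified it to compute an $(\varepsilon,\delta)$-minimal set. Their main result [11, Theorem 3.6] states that the modified method is finite and correct. With $\omega$ the diameter of $X^0$, its proof gives an iteration bound of order

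$$\Big(\frac{\alpha\omega^2}{\varepsilon}\Big)^{p_n/2}+\Big(\frac\omega\delta\Big)^{p_n},\qquad p_n=\frac{2\ln2}{|\ln(1-\frac3{4n})|}.$$

Here $p_2\approx2.95$ and $p_n/n\to\frac83\ln2\approx1.85$. No sharper analysis of that method can bring the exponent of $1/\delta$ below $n$, because it encloses every minimizer in a subbox of diameter at most $\delta$. For a constant function on a cube this takes at least $(\omega/\delta)^n-1$ bisections, by comparison of volumes.

We determine how many convex subproblems the task requires in the worst case. For $n\ge2$ we construct a method which computes an $(\varepsilon,\delta)$-minimal set with at most $C^n$ times

$$\Big(1+\frac{\alpha\omega^2}{\varepsilon}\Big)^{n/2}+\Big(\frac\omega\delta\Big)^{(n-1)/2}\tag{1}$$

subproblems (Theorem 3.4). If $X^0$ is a cube, every method based on convex subproblems and local evaluations needs at least $c^n$ times (1), minus one, for some $f$ (Theorem 4.3). The constants $c,C>0$ are absolute. In the plane the dependence on $\delta$ thus drops from at least $\delta^{-2}$ to $\delta^{-1/2}$. Moreover, the first term of (1) is already needed to find one $\varepsilon$-minimal point. So for fixed $n$, $\alpha>0$ and a fixed cube, representing all minimizers has the same worst-case order as approximating one, as long as $\delta\ge\varepsilon^{n/(n-1)}$.

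The method tolerates an error of $\varepsilon/27$ in each subproblem, needs no differentiability, and returns points which are more than $\delta/2$ apart. We also treat coordinatewise parameters $\alpha_i$, where a logarithmic gap can remain. Throughout we count the subproblems, which are the only steps involving $f$. Their solutions generate a finite union of polytopes, from which the output is selected by linear programming. The output itself may have to contain on the order of $\delta^{-n}$ points.

Other branch and bound approaches to the whole solution set are Hansen's interval method [12], the piecewise convexification of Zhu, Tang and Yang [18], and the method of Schwarze et al. [15] for non-convex constraints. We know of no bound of the form (1) for them. The closest complexity result is due to Bachoc, Cesari and Gerchinovitz [4], who enclose a level set to accuracy $\varepsilon$ with $O(\varepsilon^{-n/2})$ evaluations. Their method requires a Lipschitz constant of $\nabla f$, on which the bound depends, and this constant can be arbitrarily large for a given $\alpha$. For the search for a single point we refer to [10], and to [5, 17] for instance-dependent bounds in the Lipschitz case.

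The exponent $(n-1)/2$ is known from the approximation of convex bodies by polytopes, due to Dudley [9] and Bronshtein and Ivanov [6], and from convex vector optimization [3]. We borrow Dudley's idea of projecting from a net on a surrounding sphere. In our setting the solution set is not convex, projections onto it are not available, and $f$ may grow away from it at an unknown and varying rate. We deal with this by using proximal steps of several strengths and interpolating between two consecutive ones. The lower bound builds on the classical technique of hiding bumps, see [14].

Section 2 provides notation and three lemmas. Section 3 contains the method, its analysis, and a bound independent of $\delta$ for regular solution sets. The lower bound is proved in Section 4, and Section 5 lists open questions.

## 2 Preliminaries

Let $n\ge2$, and let $\|\cdot\|$ be the Euclidean norm. A box $Y=[l(Y),u(Y)]$ has midpoint $\operatorname{mid}(Y)$ and width $\omega(Y):=\|u(Y)-l(Y)\|$. We fix a box $X^0$ with nonempty interior, put $\omega:=\omega(X^0)$, and translate so that $\operatorname{mid}(X^0)=0$. Thus $\|x\|\le\omega/2$ on $X^0$.

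For a nonnegative vector $\mu$ we write $\|x\|_\mu^2:=\sum_i\mu_ix_i^2$. Let $\alpha\in\mathbb R^n_+$, with the variables numbered so that $\alpha_1\ge\dots\ge\alpha_n$, and let

$$\mathcal F_\alpha:=\{f:X^0\to\mathbb R\text{ continuous}\mid f+\|\cdot\|_\alpha^2\text{ is convex}\}.$$

The setting of [11, Theorem 3.6] is $f\in\mathcal F_\alpha\cap C^2$ in the *scalar case* $\alpha_1=\dots=\alpha_n$. For $f\in\mathcal F_\alpha$ we put $f^*:=\min_{X^0}f$ and $S:=\operatorname{argmin}_{X^0}f$.

**Definition 2.1.** [11, Definition 2.1] Let $\varepsilon,\delta>0$. A point $x\in X^0$ is *$\varepsilon$-minimal* if $f(x)\le f^*+\varepsilon$. A finite set $A$ of $\varepsilon$-minimal points is an *$(\varepsilon,\delta)$-minimal set* if $\operatorname{dist}(\bar x,A)\le\delta$ for all $\bar x\in S$.

Our bounds are expressed through $\kappa_i:=\alpha_i\omega^2/\varepsilon$ and

$$\Gamma_1:=\prod_{i=1}^n(1+\kappa_i)^{1/2},\qquad\Gamma_2:=\prod_{i=1}^{n-1}\Big(1+\kappa_i+\frac\omega\delta\Big)^{1/2},\qquad\ell:=1+\ln\frac{1+\kappa_{n-1}}{1+\kappa_n}.$$

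In the scalar case $\ell=1$, and $\Gamma_1+\Gamma_2$ lies between (1) and $2^n$ times (1).

Put $\eta:=\varepsilon/27$, and let $J_i$ be the least $j\in\mathbb N_0$ with $\alpha_i\omega^2\le4^j\eta$. Then $J_1\ge\dots\ge J_n$ and

$$\tfrac12(1+\kappa_i)\le4^{J_i}\le108(1+\kappa_i).\tag{2}$$

We write $J:=(J_1,\dots,J_n)$, and $J\wedge j$ and $J\vee j$ for the vectors with entries $\min\{J_i,j\}$ and $\max\{J_i,j\}$.

For $k\in\mathbb N_0^n$ let $|k|:=\sum_ik_i$, and let $\mathcal G(k)$ be the grid of all boxes

$$\prod_{i=1}^n[m_ih_i,(m_i+1)h_i],\qquad m\in\mathbb Z^n,\quad h_i:=2^{-k_i}\omega/\sqrt n.$$

We will also use boxes outside $X^0$, up to the boundary of the ball $B:=\{x\mid\|x\|\le2\omega\}$. Recall that the unit ball of $\mathbb R^m$ has volume $V_m\le(2\pi e/m)^{m/2}$.

**Lemma 2.2.** *At most $13^n2^{|k|}$ boxes of $\mathcal G(k)$ meet $B$, and at most $n\,13^n2^{|k|-\min_ik_i}$ meet $\partial B$.*

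*Proof.* Each box has volume $2^{-|k|}(\omega/\sqrt n)^n$ and width $t\le2^{-\min_ik_i}\omega\le\omega$. The boxes meeting $B$ lie in a ball of volume $V_n(3\omega)^n$. Those meeting $\partial B$ lie in a shell of volume

$$V_n\big((2\omega+t)^n-(2\omega-t)^n\big)\le2tn\,V_n(3\omega)^{n-1}\le n\,2^{-\min_ik_i}V_n(3\omega)^n.$$

Divide by the volume of a box and use $3\sqrt{2\pi e}<13$. □

To $Y\in\mathcal G(k)$ we assign the weights $\lambda_i:=\max\{4\alpha_i,\,4^{k_i+1}\eta/\omega^2\}$, the matrix $\Lambda_Y:=\operatorname{diag}(\lambda)$, and the αBB function

$$\Phi_Y(x):=f(x)+\sum_{i=1}^n\lambda_i(l(Y)_i-x_i)(u(Y)_i-x_i)=f(x)+\|x-\operatorname{mid}(Y)\|_\lambda^2-\gamma_Y,$$

where $\gamma_Y:=\frac14\sum_i\lambda_ih_i^2$. This function is strongly convex on $X^0$, and $\Phi_Y\le f$ on $Y\cap X^0$. We call $Y$ *fine* if $k\ge J$ componentwise. For a fine box,

$$\lambda_i=\frac{4^{k_i+1}\eta}{\omega^2}\ge4\alpha_i,\qquad\gamma_Y=\eta,\qquad\|w-\operatorname{mid}(Y)\|_\lambda^2\le\eta\quad\text{for all }w\in Y.\tag{3}$$

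To *examine* $Y$ means to compute a point $y(Y)\in X^0$, together with $f(y(Y))$, such that

$$\Phi_Y(y(Y))\le\min_{x\in X^0}\Phi_Y(x)+\eta.\tag{4}$$

This is one box-constrained convex subproblem. In contrast to the classical method, its feasible set is $X^0$ and not $Y$. It is therefore an inexact proximal step from $\operatorname{mid}(Y)$.

For the next two lemmas fix $\bar x\in S$ and a unit vector $\xi$, and put

$$H(y):=f(y)-f^*+2\|y-\bar x\|_\alpha^2\ge0,\qquad a(y):=\xi^\top(y-\bar x)\qquad(y\in X^0).$$

We call $\sigma\ge0$ a *slope* of a fine box $Y$ if $\bar x+\frac\sigma2\Lambda_Y^{-1}\xi\in Y$.

**Lemma 2.3.** *If $\sigma$ is a slope of an examined fine box $Y$, then*

$$H(y(Y))\le3\eta+\sigma\,a(y(Y)).$$

*Proof.* Let $y:=y(Y)$, $c:=\operatorname{mid}(Y)$ and $w:=\bar x+\frac\sigma2\Lambda_Y^{-1}\xi$. Expanding $\Phi_Y(y)\le\Phi_Y(\bar x)+\eta$ gives

$$f(y)-f^*+\|y-\bar x\|_\lambda^2\le\eta+2(c-w)^\top\Lambda_Y(y-\bar x)+\sigma a(y).$$

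By (3), the middle term on the right satisfies

$$2(c-w)^\top\Lambda_Y(y-\bar x)\le2\|c-w\|_\lambda^2+\tfrac12\|y-\bar x\|_\lambda^2\le2\eta+\tfrac12\|y-\bar x\|_\lambda^2.$$

The assertion follows from $\lambda_i/2\ge2\alpha_i$. □

Hence a point $y(Y)$ with a large value of $H$ lies correspondingly far beyond $\bar x$ in direction $\xi$. The next lemma makes use of such points, however large their objective value is.

**Lemma 2.4.** *Let $Y,Y'$ be examined fine boxes with slopes $\sigma,\sigma'$ such that $\sigma'\le7\sigma$. Suppose that $y:=y(Y)$ and $y':=y(Y')$ satisfy $H(y)\le3\eta<H(y')$. Then there is $\theta\in(0,1)$ with*

$$(1-\theta)H(y)+\theta H(y')\le24\eta\qquad\text{and}\qquad a\big((1-\theta)y+\theta y'\big)\ge0.$$

*Proof.* Lemma 2.3 gives $\sigma'a(y')\ge H(y')-3\eta>0$, so $\sigma'>0$ and $\sigma>0$. The same lemma now yields

$$a(y)\ge-\frac{3\eta}\sigma,\qquad a(y')\ge\frac{H(y')-3\eta}{7\sigma}.$$

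Take $\theta:=21\eta/(H(y')+18\eta)\in(0,1)$. Then $\theta(H(y')-3\eta)/7=3\eta(1-\theta)$, which proves the second inequality. The first follows from $H(y)\le3\eta$ and $\theta H(y')\le21\eta$. □

## 3 The polyhedral αBB method

The method first computes an upper bound $v$ for $f^*$, a list $\mathcal L\subset\mathcal G(J)$, and a set $D\supset S$. Once these are fixed, an examined fine box $Y$ is called *active* if

$$f(y(Y))\le v+3\eta\qquad\text{and}\qquad\delta\cdot\min_{w\in Y,\;x\in D}\|\Lambda_Y(w-x)\|<4\eta.\tag{5}$$

After the last examination, let $y^1,\dots,y^N$ be all computed points $y(Y)$. For $Z\in\mathcal L$ we define the polytope

$$Q_Z:=\Big\{\sum_{s=1}^N\theta_sy^s\ \Big|\ \theta\ge0,\ \sum_s\theta_s=1,\ \sum_s\theta_s\big(f(y^s)+\|y^s-\operatorname{mid}(Z)\|_\alpha^2\big)\le v+25\eta\Big\}.$$

---

**Algorithm 1** The polyhedral αBB method

**INPUT:** $X^0$, $\alpha$, $f\in\mathcal F_\alpha$, $\varepsilon>0$, $\delta>0$

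**OUTPUT:** a union of polytopes $Q$ and an $(\varepsilon,\delta)$-minimal set $A\subset Q$

1. Set $v:=+\infty$ and $\mathcal L:=\{Y\in\mathcal G(0)\mid Y\cap X^0\ne\emptyset\}$.
2. **For** $j=0,\dots,J_1$:
   - (a) Replace $\mathcal L$ by the boxes of $\mathcal G(J\wedge j)$ which meet $X^0$ and lie in a box of $\mathcal L$.
   - (b) Examine all $Y\in\mathcal L$ and set $v:=\min\{v,\min_{Y\in\mathcal L}f(y(Y))\}$.
   - (c) Delete from $\mathcal L$ all $Y$ with $\Phi_Y(y(Y))-\eta>v$.
3. Set $D:=X^0\cap\bigcup_{Z\in\mathcal L}Z$ and $j:=J_n$.
4. **While** some unexamined $Y\in\mathcal G(J)$ meets both $B$ and an active box of $\mathcal G(J)$: examine $Y$.
5. **While** some active box of $\mathcal G(J\vee j)$ meets $\partial B$: set $j:=j+1$ and examine all boxes of $\mathcal G(J\vee j)$ which meet $\partial B$.
6. Set $Q:=\bigcup_{Z\in\mathcal L}Q_Z$. Cover $X^0$ by finitely many boxes of width at most $\delta/8$, and choose one point from each nonempty intersection of such a box with $Q$.
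7. Set $A:=\emptyset$. Go through the chosen points, and add a point to $A$ if it is more than $\delta/2$ away from all points already in $A$.

---

Step 2 is a branch and bound procedure which does not depend on $\delta$. Step 4 moves the boxes away from $D$, so that the quadratic term of $\Phi_Y$ pulls the points $y(Y)$ towards the edge of the set of almost minimal points. At the sphere $\partial B$, Step 5 strengthens this pull by increasing the weights. Only the sphere is refined, and in the scalar case the refinement stops at widths of order $\sqrt{\omega\delta}$. This is the origin of the exponent $(n-1)/2$. Steps 6 and 7 consist of linear feasibility problems and distance comparisons.

### 3.1 Finiteness and correctness

We bound the number of examinations first, and then establish the two properties of $Q$ which lead to Theorem 3.4.

**Lemma 3.1.** *Algorithm 1 terminates and examines at most $136^n(2\Gamma_1+n\ell\,\Gamma_2)$ boxes.*

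*Proof.* No box is examined twice. Every box examined in Step 2 or 4 meets $B$ and belongs to $\mathcal G(J\wedge j)$ for some $0\le j\le J_1$. On this range $|J\wedge j|$ increases strictly up to $|J|$. By Lemma 2.2 and (2), the number of these boxes is at most

$$2\cdot13^n2^{|J|}\le2\cdot13^n108^{n/2}\,\Gamma_1\le2\cdot136^n\,\Gamma_1.$$

Now let $Y\in\mathcal G(J\vee j)$ be active and meet $\partial B$. Since $\omega(Y)\le\omega$, its distance from $X^0$ is at least $\omega/2$. All its weights are at least $4^{j+1}\eta/\omega^2$, so (5) implies $4^j<2\omega/\delta$. Consequently Step 5 examines boxes only for indices $j>J_n$ with $4^j<8\omega/\delta$. In particular, it terminates.

Suppose that Step 5 examines any boxes, and let $j^*$ be its last index. For $j>J_n$ the smallest entry of $J\vee j$ is the last one. By Lemma 2.2, at most $n13^nP_j$ boxes are examined for this index, where

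$$P_j:=\prod_{i=1}^{n-1}2^{\max\{J_i,j\}}.$$

The sequence $P_j$ is nondecreasing, and $P_{j+1}\ge2P_j$ for $j\ge J_{n-1}$. Hence

$$\sum_{J_n<j\le j^*}P_j\le(J_{n-1}-J_n+2)P_{j^*}.$$

From (2) and $4^{j^*}<8\omega/\delta$ we obtain $P_{j^*}\le108^{(n-1)/2}\Gamma_2$ and

$$J_{n-1}-J_n+2\le2+\log_4\Big(216\,\frac{1+\kappa_{n-1}}{1+\kappa_n}\Big)\le6\ell.$$

Since $6<\sqrt{108}$, Step 5 examines at most $136^nn\ell\,\Gamma_2$ boxes. Steps 6 and 7 are finite. □

**Lemma 3.2.** *After Step 3 we have $S\subset D$ and $f^*\le v\le f^*+2\eta$. Every point of $Q$ is $\varepsilon$-minimal.*

*Proof.* All points $y(Y)$ are feasible, so $v\ge f^*$ throughout. Let $\bar x\in S$. A box $Y\in\mathcal L$ containing $\bar x$ satisfies $\Phi_Y(y(Y))-\eta\le\Phi_Y(\bar x)\le f^*$, and so it is not deleted in Step 2(c). By induction the final list contains a box $Z\ni\bar x$. This box is fine, hence

$$v\le f(y(Z))\le\Phi_Z(y(Z))+\eta\le f^*+2\eta.$$

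For any $Z\in\mathcal L$ the function $f+\|\cdot-\operatorname{mid}(Z)\|_\alpha^2$ is convex on $X^0$ and at least $f$. Jensen's inequality gives $f\le v+25\eta\le f^*+27\eta=f^*+\varepsilon$ on $Q_Z$. □

**Lemma 3.3.** *Every $\bar x\in S$ satisfies $\operatorname{dist}(\bar x,Q)\le\frac38\delta$.*

*Proof.* By Lemma 3.2 there is $Z\in\mathcal L$ with $\bar x\in Z$. It suffices to find, for every unit vector $\xi$, a point

$$q\in Q_Z\qquad\text{with}\qquad\xi^\top(q-\bar x)\ge-\tfrac38\delta.\tag{6}$$

Indeed, $Q_Z$ is then nonempty, compact and convex. If $\bar x\notin Q_Z$, let $\xi$ point from the projection of $\bar x$ onto $Q_Z$ towards $\bar x$. Then $\xi^\top(q-\bar x)\le-\operatorname{dist}(\bar x,Q_Z)$ for all $q\in Q_Z$, and (6) gives the assertion.

Fix $\xi$, and define $H$, $a$ and slopes as in Section 2. By (3) we have $\|\bar x-\operatorname{mid}(Z)\|_\alpha^2\le\eta/4$. Thus, for all $y\in X^0$,

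$$f(y)+\|y-\operatorname{mid}(Z)\|_\alpha^2\le f(y)+2\|y-\bar x\|_\alpha^2+\tfrac\eta2\le v+H(y)+\eta.$$

It follows that every convex combination of the computed points satisfies

$$\sum_s\theta_sH(y^s)\le24\eta\quad\Longrightarrow\quad\sum_s\theta_sy^s\in Q_Z.\tag{7}$$

We now construct a chain of boxes. For $j\ge J_n$ let $\Lambda_j$ be the common weight matrix of the boxes in $\mathcal G(J\vee j)$, and define $\sigma_j>0$ by

$$w_j:=\bar x+\tfrac{\sigma_j}2\Lambda_j^{-1}\xi\in\partial B.$$

We have $\frac32\omega\le\|w_j-\bar x\|\le\frac52\omega$. Each weight grows by a factor of at most $4$ from $j$ to $j+1$. Therefore

$$\frac{\sigma_{j+1}}{\sigma_j}=\frac{\|w_{j+1}-\bar x\|}{\|w_j-\bar x\|}\cdot\frac{\|\Lambda_j^{-1}\xi\|}{\|\Lambda_{j+1}^{-1}\xi\|}\le\frac53\cdot4<7.\tag{8}$$

The segment from $\bar x$ to $w_{J_n}$ lies in $B$ and is covered by finitely many closed boxes of $\mathcal G(J)=\mathcal G(J\vee J_n)$. As it is connected, there are $Y_0=Z,Y_1,\dots,Y_p\in\mathcal G(J)$ such that $w_{J_n}\in Y_p$ and consecutive boxes share a point of the segment. For $i\ge1$ choose $Y_{p+i}\in\mathcal G(J\vee(J_n+i))$ containing $w_{J_n+i}$. For every $m\ge1$ the chain has the following properties.

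- (α) There are slopes $\sigma$ of $Y_{m-1}$ and $\sigma'$ of $Y_m$ with $\sigma'\le7\sigma$. For $m\le p$ the shared point gives a common slope, and for $m>p$ we use (8).
- (β) If $Y_{m-1}$ is active, then $Y_m$ is examined. For $m\le p$ this is ensured by Step 4, and for $m>p$ by Step 5.

Only finitely many boxes are examined. So there is a first index $m$ for which the statement "$Y_m$ is active and $H(y(Y_m))\le3\eta$" fails. The box $Y_m$ is examined, either because it is $Z$ or by (β). Put $y:=y(Y_m)$.

*Case 1: $H(y)>3\eta$.* Since $0$ is a slope of $Y_0$, Lemma 2.3 shows that $m\ge1$. By (α) and the choice of $m$, Lemma 2.4 applies to $Y_{m-1}$ and $Y_m$. Together with (7) it gives $q\in Q_Z$ with $a(q)\ge0$.

*Case 2: $H(y)\le3\eta$.* Then $y\in Q_Z$ by (7), and $f(y)\le v+3\eta$. As $Y_m$ is not active, it violates the second condition in (5). Let $\sigma$ be a slope of $Y_m$, with corresponding point $w\in Y_m$. Since $\bar x\in D$,

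$$\sigma=2\|\Lambda_{Y_m}(w-\bar x)\|\ge8\eta/\delta.$$

Lemma 2.3 and $H\ge0$ give $a(y)\ge-3\eta/\sigma\ge-\frac38\delta$.

In both cases (6) holds. □

The three lemmas combine to our main result.

**Theorem 3.4.** *Let $n\ge2$, $f\in\mathcal F_\alpha$ and $\varepsilon,\delta>0$. For any choice of approximate solutions satisfying (4), Algorithm 1 has the following properties.*

*(i) It terminates after at most $136^n(2\Gamma_1+n\ell\,\Gamma_2)$ convex subproblems. In the scalar case this number is at most*

$$C^n\left[\Big(1+\frac{\alpha_1\omega^2}\varepsilon\Big)^{n/2}+\Big(\frac\omega\delta\Big)^{(n-1)/2}\right]$$

*with an absolute constant $C$.*

*(ii) The output $A$ is an $(\varepsilon,\delta)$-minimal set.*

*(iii) Distinct points of $A$ are more than $\delta/2$ apart.*

*Proof.* Part (i) is Lemma 3.1, and (iii) holds by Step 7. The set $A\subset Q$ is finite, and its points are $\varepsilon$-minimal by Lemma 3.2. Let $\bar x\in S$. By Lemma 3.3 it is within $\frac38\delta$ of a point of $Q$. That point is within $\frac18\delta$ of a point chosen in Step 6, which in turn is within $\frac12\delta$ of $A$. This proves (ii). □

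### 3.2 Notes on the computational effort

The proof of Lemma 3.1 counts a family of boxes which does not depend on $f$. All subproblems can therefore be solved in one parallel round, within the same bound.

**Remark 3.5.** The subproblems can be reduced to evaluations. For a continuous convex function with values in $[-M,M]$ on a convex body, the center of gravity method reaches the error $2M(1-1/e)^{t/n}$ with $t$ values and subgradients [7, Theorem 2.1]. Every examined box satisfies $\lambda_i\omega^2\le16\varepsilon(1+\kappa_1+\omega/\delta)$ and $\|x-\operatorname{mid}(Y)\|\le3\omega$ on $X^0$. Hence, if $f$ is differentiable and a bound $V\ge\max_{X^0}f-f^*$ is known, (4) can be guaranteed with

$$O\big(n\ln(2+V/\varepsilon+\kappa_1+\omega/\delta)\big)$$

evaluations of $f$ and $\nabla f$.

On regular problems the tests in Step 2(c) and in (5) remove the dependence on $\delta$ altogether. The first half of the following proof is the usual analysis of the cluster problem, see [8, 16].

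**Proposition 3.6.** *Let $\alpha_1=\dots=\alpha_n>0$, $f\in\mathcal F_\alpha\cap C^2$ and $S\subset\operatorname{int}X^0$. Suppose that $f-f^*\ge\nu\operatorname{dist}(\cdot,S)^2$ on $X^0$ for some $\nu>0$, and that $S$ can be covered by $O(t^{-d})$ balls of radius $t$ for $0<t\le\omega$. Then, as $\varepsilon\to0$ and uniformly in $\delta>0$, Algorithm 1 examines $O(\varepsilon^{-d/2})$ boxes if $d>0$, and $O(\ln(1/\varepsilon))$ boxes if $d=0$. The constants may depend on $f$, $\alpha$ and $X^0$.*

*Proof.* Put $r_j:=2^{-j}\omega$ and $r:=r_{J_1}$. For small $\varepsilon$ we have $J_1\ge1$, so $\alpha_1r^2\le\eta<4\alpha_1r^2$. In pass $j$ of Step 2 the boxes are cubes of width $r_j$. They have a common weight $\lambda\in[4\alpha_1,16\alpha_1]$ and a common value $\gamma:=\gamma_Y\le4\alpha_1r_j^2$.

As in Lemma 3.2, a box containing a minimizer gives $v\le f^*+\gamma+\eta$. So every box which survives Step 2(c) satisfies

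$$f(y(Y))-f^*+\lambda\|y(Y)-\operatorname{mid}(Y)\|^2\le2\gamma+2\eta\le16\alpha_1r_j^2.$$

By the growth condition it lies within $O(r_j)$ of $S$. There are $O(2^{jd})$ such cubes, each with $2^n$ subcubes. Summing over $j\le J_1$ gives the claimed bound for Step 2.

Now let $Y\in\mathcal G(J)$ be active, and put $y:=y(Y)$, $c:=\operatorname{mid}(Y)$ and $t:=\|c-y\|$. Since $f(y)\le f^*+5\eta$, we have $\operatorname{dist}(y,S)=O(r)$. If $t\ge r$, let $x:=y+r(c-y)/t$. For small $\varepsilon$ this point lies in $X^0$, and $f(x)\le f^*+O(r^2)$ because $\nabla f$ vanishes on $S$. From $\Phi_Y(y)\le\Phi_Y(x)+\eta$ we obtain

$$\lambda rt\le\lambda\big(t^2-(t-r)^2\big)\le f(x)-f(y)+\eta=O(r^2).$$

So $t=O(r)$ in any case, and all active boxes of $\mathcal G(J)$ lie within $O(r)$ of $S$. Step 4 therefore examines $O(r^{-d})$ boxes, and for small $\varepsilon$ Step 5 examines none. □

For example, the problem Test01 of [11] is to minimize $(x_1^2/16+x_2^2/4-1)^2$ over $[-5,5]^2$. It satisfies these assumptions with $d=1$, so Algorithm 1 needs $O(\varepsilon^{-1/2})$ subproblems for every $\delta$. The method of [11] has to cover the optimal ellipse by boxes of width at most $\delta$, and needs at least a constant times $\delta^{-1}$.

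## 4 A lower bound for all local methods

We first specify how a method may obtain information on $f$.

**Definition 4.1.** A *local query* is a map $y:\mathcal F_\alpha\to X^0$ such that $y(g)=y(f)$ whenever $g$ and $f$ coincide on a neighborhood of $y(f)$ in $X^0$. Its answer consists of the point $y(f)$ and the germ of $f$ at this point. A *local method* knows $X^0,\alpha,\varepsilon,\delta$. It chooses its queries, its stopping time and its output from the previous answers and a random seed.

Evaluating $f$ and all its derivatives at a prescribed point is a local query. So is every convex subproblem

$$\min_{x\in K}f(x)+q(x),$$

where $K\subset X^0$ is nonempty, compact and convex, $q-\|\cdot\|_\alpha^2$ is continuous and convex, and the minimizer of least norm is returned. To see this, let $g=f$ near $y(f)$. Then $y(f)$ is a local, hence global, minimizer of $g+q$ on $K$. The two sets of minimizers are convex and coincide near $y(f)$, so they have the same element of least norm.

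With exact solutions and this rule for ties, both Algorithm 1 above and Algorithm 1 of [11] are local methods. Methods which inspect a formula for $f$, for instance to recompute $\alpha$ by interval arithmetic, are not covered.

**Lemma 4.2.** *Let $\mu\in\mathbb R^m_+$, and let $T\subset\mathbb R^m$ be nonempty and compact with diameter at most $\omega$. For $z\in\mathbb R^m$ put*

$$E_z:=\{x\mid\|x-z\|_\mu\le1\},\qquad b_z(x):=\max\{0,1-\|x-z\|_\mu^2\}^3.$$

*(i) We have $b_z\in C^2$ and $\nabla^2b_z\preceq6\operatorname{diag}(\mu)$.*

*(ii) There is a finite set $P\subset T$ such that the sets $E_z$, $z\in P$, are pairwise disjoint and*

$$|P|\ge\operatorname{vol}(T)\Big(\frac m{10\pi e\,\omega^2}\Big)^{m/2}\prod_{i=1}^m(1+\mu_i\omega^2)^{1/2}.$$

*Proof.* (i) The function $t\mapsto\max\{0,t\}^3$ is $C^2$. Let $M:=\operatorname{diag}(\mu)$ and $s:=\|x-z\|_\mu^2$. For $s\le1$ the Cauchy–Schwarz inequality gives

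$$\nabla^2b_z(x)=-6(1-s)^2M+24(1-s)M(x-z)(x-z)^\top M\preceq24s(1-s)M\preceq6M.$$

For $s>1$ the Hessian vanishes.

(ii) Choose a maximal set $P\subset T$ with $\|z-z'\|_\mu>2$ for distinct $z,z'\in P$. It is finite, and the sets $E_z$ are disjoint. By maximality $T$ is covered by the ellipsoids

$$\{x\mid\|x-z\|_\mu^2+\|x-z\|^2/\omega^2\le5\},\qquad z\in P.$$

Each has volume $V_m(5\omega^2)^{m/2}\prod_i(1+\mu_i\omega^2)^{-1/2}$. □

**Theorem 4.3.** *There is an absolute constant $c>0$ with the following property. Let $n\ge2$, let $X^0$ be a cube, and fix $\alpha$ and $\varepsilon,\delta>0$. Suppose that a local method returns, for every $f\in\mathcal F_\alpha\cap C^2$, an $(\varepsilon,\delta)$-minimal set with probability at least $2/3$. Then for some $f\in\mathcal F_\alpha\cap C^2$ its expected number of queries is at least*

$$c^n(\Gamma_1+\Gamma_2)-1.$$

*Proof.* We use the following observation twice. Let $f_z=f_0$ outside a closed set $E$. If the run on $f_0$ returns no query point in $E$, then by induction the run on $f_z$ with the same seed is identical. Below, $N$ denotes the number of queries on $f_0$, and we may assume that $\mathbb EN<\infty$.

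*The term $\Gamma_1$.* Apply Lemma 4.2 with $m=n$, $T=X^0$ and $\mu=\alpha/(6\varepsilon)$. Since $\operatorname{vol}(X^0)=(\omega^2/n)^{n/2}$, we get $|P|\ge(60\pi e)^{-n/2}\Gamma_1$. Put $f_0:=0$ and $f_z:=-2\varepsilon b_z$ for $z\in P$. Then $\nabla^2f_z\succeq-2\operatorname{diag}(\alpha)$, so $f_z\in\mathcal F_\alpha$.

All $\varepsilon$-minimal points of $f_z$ lie in $E_z$. Hence one output is correct for at most one $f_z$. For a fixed seed, the run on $f_0$ meets at most $N$ of the sets $E_z$, and all remaining $f_z$ receive the same output. So the method succeeds for at most $N+1$ of the functions $f_z$. Taking expectations gives

$$\mathbb EN+1\ge\tfrac23|P|\ge\tfrac23(60\pi e)^{-n/2}\,\Gamma_1.\tag{9}$$

If $\delta>\omega/96$, then $\Gamma_2\le97^{n/2}\Gamma_1$ and (9) proves the theorem. From now on let $\delta\le\omega/96$.

*The term $\Gamma_2$.* Write $X^0=[-\rho,\rho]^n$ with $\rho^2=\omega^2/(4n)$, and $x=(x',x_n)$. The cube $[\rho/2,\rho]^{n-1}$ is the union of its subsets on which $(i-1)\rho^2\le\|x'\|^2\le i\rho^2$, for $i=1,\dots,n-1$. Let $T$ be one of largest volume, and put $R^2:=i\rho^2$ for its index $i$. Then

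$$\operatorname{vol}(T)\ge\frac{(\rho/2)^{n-1}}{n-1},\qquad R^2\ge\frac{(n-1)\rho^2}4\ge\frac{\omega^2}{32}\ge3\omega\delta.$$

For every $z\in T$ the point $p_z:=(z,\sqrt{R^2-\|z\|^2})$ lies in $X^0$ and has norm $R$.

Apply Lemma 4.2 to $T$, with $m=n-1$ and $\mu_i:=\frac19\big(\frac{\alpha_i}\varepsilon+\frac1{\omega\delta}\big)$. This gives

$$|P|\ge\frac1{n-1}(2880\pi e)^{-(n-1)/2}\,\Gamma_2.\tag{10}$$

Choose a smooth convex function $\psi:\mathbb R\to\mathbb R$ with $\psi=0$ on $(-\infty,0]$, $0\le\psi'\le1$ and $\psi(2)>1$. For $z\in P$ define

$$g(x):=3+\frac{\|x\|^2-R^2}{\omega\delta},\qquad f_0(x):=\varepsilon\psi(g(x)),\qquad f_z(x):=\varepsilon\psi\big(g(x)-3b_z(x')\big).$$

The function $f_0$ is convex. By Lemma 4.2(i),

$$\nabla^2\big(g(x)-3b_z(x')\big)\succeq\frac2{\omega\delta}I-18\operatorname{diag}(\mu,0)\succeq-\frac2\varepsilon\operatorname{diag}(\alpha).$$

Since $\psi''\ge0$ and $0\le\psi'\le1$, the chain rule yields $\nabla^2f_z\succeq-2\operatorname{diag}(\alpha)$. Thus all these functions belong to $\mathcal F_\alpha\cap C^2$.

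No set is $(\varepsilon,\delta)$-minimal for both $f_0$ and $f_z$. Indeed, $f_z\ge0$ and $f_z(p_z)=0$, so $p_z$ minimizes $f_z$. An $(\varepsilon,\delta)$-minimal set for $f_z$ therefore contains some $x\in X^0$ with $\|x-p_z\|\le\delta$. For this point

$$\big|\|x\|^2-R^2\big|\le\|x-p_z\|\,\|x+p_z\|\le\delta\omega,$$

so $g(x)\ge2$ and $f_0(x)>\varepsilon$. On the other hand $g(0)\le0$, so the minimal value of $f_0$ is $0$. Hence $x$ is not $\varepsilon$-minimal for $f_0$.

With probability at least $1/3$ the runs on $f_0$ and $f_z$ with a common seed both succeed. They then differ, so the run on $f_0$ returns a query point in $E_z\times\mathbb R$. These sets are pairwise disjoint, and summing over $z\in P$ gives $\mathbb EN\ge|P|/3$. In view of (10), the larger of this bound and (9) is at least $c^n(\Gamma_1+\Gamma_2)-1$ for a suitable absolute constant $c>0$. □

The argument for (9) applies equally to methods which only return one $\varepsilon$-minimal point. The functions used for $\Gamma_2$ depend on $\varepsilon$ and $\delta$, so there is no conflict with Proposition 3.6.

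**Remark 4.4.** On cubes, Theorems 3.4 and 4.3 determine the worst-case number of queries, plus one, up to a factor $C^n\ell$. We have $\ell=1$ whenever $\alpha_{n-1}=\alpha_n$. Besides the scalar case, this covers problems in which exactly $s\le n-2$ of the parameters $\alpha_i$ are positive. For fixed $\alpha$ and $X^0$, and $\varepsilon,\delta\to0$, the optimal order is then

$$\varepsilon^{-s/2}\,\delta^{-(n-1-s)/2}+\delta^{-(n-1)/2}.$$

Thus the two accuracies enter additively in the scalar case (1), whereas a product term is unavoidable for $1\le s\le n-2$.

## 5 Outlook

We do not know the exact complexity when $\ell$ is large, as happens if exactly one variable needs no convexification. The lower bound is restricted to cubes, and the optimal dependence on the side lengths of a thin box remains open. Our optimality statement concerns the worst case, and on individual problems the method of [11] may need fewer subproblems. The constants have not been optimized and no numerical tests have been made. For an implementation it would be natural to localize the refinement in Step 5 and to combine it with locally computed parameters $\alpha_i$.
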